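# Sharp Monte Carlo Error Bounds for Decision Making Based on a Perturbed Reference Utility Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hu (2013) maximizes the worst expected utility over normalized increasing concave functions that are close to a reference utility in $L^2(\mu)$ and in $\mu$-mean. That paper proves, under a Slater condition and without a rate, that $\mu$ may be replaced by $N$ Monte Carlo samples. We bound the Hausdorff error of the sampled region, and hence the error of the optimal value and the loss of the decision. For any $\mu$ and any admissible reference, the error is $O_P(N^{-1/2}(\epsilon_1^{-1}+s^{-1/2}))$ with an absolute constant. Here $\epsilon_1>0$ is the $L^2$ tolerance, and $s>0$ is a margin that can be of constant order even when the mean condition is an equality. For small $\epsilon_1$ and $s$, no estimator avoids either term. If $\mu$ is comparable to a beta distribution with parameters at least one and $s$ is bounded below, we need no strictly feasible point, provided the tolerance is raised when the sampled region is empty. One formula then gives the rate for every $[0,1]$-valued reference and every feasible tolerance. For small tolerances this rate is minimax optimal, except in an explicit range where we prove it sharp for the Monte Carlo method only.

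**Key Words:** Preference Robust Optimization, Sample Average Approximation, Slater Condition, Minimax Rate, Concave Utility

## 1 Introduction

Elicited utility functions are imprecise and often fail to be concave. Preference robust optimization therefore judges a decision by its worst expected utility over a set of plausible functions (see e.g. Armbruster and Delage (2015)). Hu (2013) proposed the framework

$$y^*:=\sup_{x\in\mathcal X}f(x),\qquad f(x):=\min_{u\in\mathcal U}\mathbb E[u(\xi(x))].\tag{1}$$

Here $\xi(x)$ is a bounded random profit. The region $\mathcal U$ consists of the admissible (normalized, increasing, concave) functions that satisfy a tolerance condition and a symmetry condition around a reference $u_r$:

$$\|u-u_r\|_\mu\le\epsilon_1,\qquad \Big|\int(u-u_r)\,d\mu\Big|\le\epsilon_2 .\tag{2}$$

The norm is that of $L^2(\mu)$. Replacing the probability measure $\mu$ by the empirical measure of $N$ samples makes the inner problem finite dimensional. The main result of Hu (2013, Theorems 4.3 and 4.6) is that the sampled region, optimal value and solutions converge almost surely. It assumes a point satisfying both conditions in (2) strictly, a compact $\mathcal X$, and a concave $\xi(\cdot)$ with finitely many scenarios. It gives no rate.

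Later error bounds in this area discretize the utility function and evaluate the integrals exactly. Hu and Stepanyan (2015) use Bernstein polynomials for an $L^2(\mu)$ ball around a concave reference. Guo et al. (2024) and Liu et al. (2021) use piecewise linear functions for other ambiguity sets. These results do not cover the sampling of $\mu$. In the general theory of sampled constraints, Oliveira and Thompson (2017) give finite-sample bounds in finite dimension that depend on a metric regularity constant. The estimate of Robinson (1975) for that constant is inversely proportional to the Slater margin. For (2) this margin is at most $\epsilon_2$, which is $10^{-8}$ in Hu's own experiment. Guigues et al. (2016) illustrate the instability of sampled constraints, and Lew et al. (2022) prove consistency for relaxed equality constraints. We know of no earlier sharp rate for the sampled version of (1).

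Let $d$ be the smallest $\epsilon_1$ for which $\mathcal U$ is nonempty, and let $s$ be the margin defined in (4). We assume that $u_r$ takes values in $[0,1]$ and that $s>0$. We prove two results.

1. For every $\mu$ and every $\epsilon_1>d$, with probability at least $1-29e^{-z}$, the Hausdorff error is at most an absolute constant times
$$\sqrt{\frac zN}\Big(\frac1{\epsilon_1-d}+\frac1{\sqrt s}+\frac ds\Big),$$
once this quantity is small. This allows $\epsilon_2=0$ and implies Hu's theorems under weaker assumptions. For small margins, the first two terms and the dependence on $z$ are optimal over all estimators. The third term is dominated whenever $u_r$ lies between the smallest and largest admissible utilities.

2. For beta-type $\mu$ and $s$ bounded below, we obtain the rate (13) jointly in $N$, $\epsilon_1$ and $d$, with no logarithmic factor. It includes the boundary $\epsilon_1=d$. There Hu's sampled region can be empty with probability tending to $1/2$, and we raise the tolerance just enough to prevent this. For small tolerances the rate is minimax optimal outside an explicit range, and sharp for the Monte Carlo method inside it.

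The lower bounds concern methods that see $\mu$ only through independent samples.

Several tools are borrowed. Mixing with a strictly feasible point is the device of Robinson (1975), also used by Hu (2013). Level sets measured from the sample minimum, and their Hausdorff rates under a growth condition, appear in Chernozhukov et al. (2007). Our deviation inequalities have the ratio or offset form of Giné and Koltchinskii (2006) and Liang et al. (2015). Reduction to level sets is standard for monotone classes (see Baraud (2016)), and comparison with piecewise affine functions is standard in convex regression (see Guntuboyina and Sen (2015)).

The rest of the paper proceeds as follows. Section 2 gives two deterministic lemmas on the perturbation region. Section 3 treats a general measure and Section 4 a beta-type measure. Section 5 evaluates the margins in Hu's portfolio problem.

## 2 Perturbation region

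We rescale the outcomes to $\Theta=[0,1]$. Hu's envelope $t^{1-\rho}/(1-\rho)$ becomes $At^\beta$, where $\beta=1-\rho\in(0,1)$. We assume $A\ge1$, as otherwise no utility is admissible. The admissible set $\mathfrak U$ consists of the nondecreasing concave functions with $u(0)=0$, $u(1)=1$ and $u(t)\le At^\beta$. It is convex and compact in $\|\cdot\|_\infty$ (Hu (2013, Theorem 2.2)). Its smallest and largest elements are

$$u_-(t)=t,\qquad u_+(t)=\min\{1,At^\beta\}.$$

The reference $u_r:\Theta\to[0,1]$ is any Borel function, and $\xi(x)$ is any $\Theta$-valued random variable.

Let $\mu_N$ be the empirical measure of independent samples $\zeta_1,\dots,\zeta_N$ from $\mu$. For a probability measure $\pi$, write $\pi(\phi)=\int\phi\,d\pi$ and

$$G_\pi(u)=\|u-u_r\|_\pi^2,\qquad \mathcal S_\pi=\{u\in\mathfrak U:|\pi(u-u_r)|\le\epsilon_2\},\qquad d_\pi^2=\min_{\mathcal S_\pi}G_\pi .$$

We omit the subscript for $\pi=\mu$ and write the subscript $N$ for $\pi=\mu_N$. Thus $\mathcal U=\{u\in\mathcal S:G(u)\le\epsilon_1^2\}$. Define

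$$\mathcal U_N=\{u\in\mathcal S_N:G_N(u)\le\epsilon_1^2\},\qquad \mathcal V_N=\{u\in\mathcal S_N:G_N(u)\le\max(\epsilon_1^2,d_N^2)\}.$$

The set $\mathcal U_N$ is Hu's sampled region, and **$\mathcal V_N=\mathcal U_N$ whenever $\mathcal U_N$ is nonempty**. This is always so if $u_r\in\mathfrak U$. Computing $d_N$ is a convex quadratic program in the values $u(\zeta_i)$.

Let $f_N$ and $y_N$ be defined by (1) with $\mathcal V_N$ in place of $\mathcal U$. Let $\mathbb H_N$ be the Hausdorff distance between $\mathcal V_N$ and $\mathcal U$ in $\|\cdot\|_\infty$. Expected utility is 1-Lipschitz in $u$, so every maximizer $x_N$ of $f_N$ satisfies

$$|y_N-y^*|\le\sup_{x}|f_N(x)-f(x)|\le\mathbb H_N,\qquad y^*-f(x_N)\le2\mathbb H_N.\tag{3}$$

Put $w_\pm(u)=|u_\pm-u|$ and

$$s_\pm(\pi)=\epsilon_2\pm\pi(u_\pm-u_r),\qquad s_\pm=s_\pm(\mu),\qquad s=\min\{s_+,s_-\}.\tag{4}$$

For $u\in\mathfrak U$ we have $\pi(w_\pm(u))-s_\pm(\pi)=\mp\pi(u-u_r)-\epsilon_2$. Hence $u\in\mathcal S_\pi$ if and only if $\pi(w_\pm(u))\le s_\pm(\pi)$ for both signs. Our standing assumption is

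**(B1).** $s>0$ and $\epsilon_1\ge d$.

The second part only says that $\mathcal U$ is nonempty. Hu's Slater condition implies $s>0$ and $\epsilon_1>d$, whereas (B1) allows both $\epsilon_2=0$ and $\epsilon_1=d$.

Let $\bar u$ minimize $G$ on $\mathcal S$, and set $e=\bar u-u_r$ and $r^2=\epsilon_1^2-d^2$. The projection inequality gives

$$\|u-\bar u\|_\mu^2\le G(u)-d^2,\qquad u\in\mathcal S.\tag{5}$$

Finally, let $\omega(x)=\sup\{\|u-v\|_\infty:u,v\in\mathfrak U,\ \|u-v\|_\mu^2\le x\}$. Note that $\omega\le1$.

The first lemma restores the symmetry condition.

**Lemma 2.1** *Suppose $s_+(\pi),s_-(\pi)>0$. Let $u\in\mathfrak U$ have violation $D=\pi(w_\pm(u))-s_\pm(\pi)>0$ for one of the signs. Then there is $u'\in\mathcal S_\pi$ such that, for this sign,*

$$\|u'-u\|_\infty\le D/s_\pm(\pi),\qquad \pi(|u'-u|)=D,\qquad \|u'-u\|_\pi^2\le D^2/s_\pm(\pi).$$

*Proof:* Take $u'=(1-\tau)u+\tau u_\pm$ with $\tau=D/\pi(w_\pm(u))$. Then $\pi(u'-u_r)=\mp\epsilon_2$, so $u'\in\mathcal S_\pi$. The bounds follow from $|u'-u|=\tau w_\pm(u)$, $w_\pm(u)\le1$ and $\tau\le D/s_\pm(\pi)$. $\square$

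We call $u'$ the correction of $u$, and set $u'=u$ when there is no violation. The second lemma restores the tolerance condition.

**Lemma 2.2** *Assume (B1), and let $\sigma,\Gamma>0$ satisfy:*

*(a) each $u\in\mathcal U$ has a $u'\in\mathcal S_N$ with $\|u'-u\|_\infty\le\sigma$ and $G_N(u')\le G(u)+\Gamma$;*

*(b) each $v\in\mathcal V_N$ has a $v'\in\mathcal S$ with $\|v'-v\|_\infty\le\sigma$ and $G(v')\le G_N(v)+\Gamma$.*

*Then $\mathcal V_N\neq\emptyset$ and*

$$\mathbb H_N\le\sigma+2\,\omega(r^2+2\Gamma)\min\{1,2\Gamma/r^2\},$$

*where the minimum is $1$ if $r=0$. If $\Gamma\le r^2$, then $\mathcal V_N=\mathcal U_N$.*

*Proof:* Applying (a) to $\bar u$ gives $\mathcal S_N\ne\emptyset$ and $d_N^2\le d^2+\Gamma$. This proves the nonemptiness and the last claim. Write $\tau=\min\{1,2\Gamma/r^2\}$ and $\bar\omega=\omega(r^2+2\Gamma)$.

Let $v\in\mathcal V_N$. By (b), $G(v')\le\epsilon_1^2+2\Gamma$, so (5) gives $\|v'-\bar u\|_\infty\le\bar\omega$. The function $(1-\tau)v'+\tau\bar u$ belongs to $\mathcal U$. This is clear if $\tau=1$, and otherwise convexity bounds its value of $G$ by $\epsilon_1^2+2\Gamma-\tau r^2=\epsilon_1^2$. Its distance from $v$ is at most $\sigma+\tau\bar\omega$.

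Now let $u\in\mathcal U$, and let $v_0$ minimize $G_N$ on $\mathcal S_N$. The function $(1-\tau)u'+\tau v_0$ belongs to $\mathcal V_N$. Again this is clear if $\tau=1$, and otherwise its value of $G_N$ is at most $\epsilon_1^2+\Gamma-\tau r^2\le\epsilon_1^2$. We have $\|u-\bar u\|_\infty\le\bar\omega$ by (5), and $\|v_0-\bar u\|_\infty\le\sigma+\bar\omega$ by the preceding paragraph. So its distance from $u$ is at most $(1-\tau)\sigma+\tau(\sigma+2\bar\omega)$. $\square$

## 3 Model with a general measure $\mu$

In this section $\mu$ is any Borel probability measure on $\Theta$, and $C$ denotes absolute constants. We prepare the main bound with two lemmas. Call an interval of $\Theta$ *anchored* if it is empty or contains $0$ or $1$.

**Lemma 3.1** *For a Borel set $B$ and $\lambda\in(0,1]$, let*

$$Y(B)=\sup_{I\ \mathrm{anchored}}\big\{|(\mu_N-\mu)(B\cap I)|-\lambda\mu(B\cap I)\big\}.$$

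*Then $\Pr\{Y(B)>x\}\le8e^{-\lambda Nx}$ for $x>0$.*

*Proof:* By monotone limits it suffices to consider closed intervals with rational endpoints. They form two nested families. We use Poissonization as in Mitzenmacher and Upfal (2005, Chapter 5). Draw an independent Poisson number $N'$ of samples, with mean $N$. Let $\Pi_I$ count those in $B\cap I$, and put $n_I=N\mu(B\cap I)$. Along either family,

$$\exp\{\lambda\Pi_I-n_I(e^\lambda-1)\}\quad\text{and}\quad\exp\{-\lambda\Pi_I+n_I(1-e^{-\lambda})\}$$

are martingales with mean one. We have $e^\lambda-1\le\lambda+\lambda^2$ and $1-e^{-\lambda}\ge\lambda-\lambda^2$. The maximal inequality therefore bounds the probability of each of the events

$$\sup_I\{\Pi_I-(1+\lambda)n_I\}>Nx,\qquad\sup_I\{(1-\lambda)n_I-\Pi_I\}>Nx$$

by $e^{-\lambda Nx}$. The first event persists when samples are added, and the second when samples are removed. Since $N$ is a median of $N'$, each has probability at most $2e^{-\lambda Nx}$ with exactly $N$ samples. Sum over the two events and the two families. $\square$

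**Lemma 3.2** *Fix a Borel function $v:\Theta\to[0,1]$, $k\in\{1,2\}$, $\lambda\in(0,1]$ and $z>0$. With probability at least $1-9e^{-z}$, every nondecreasing $u:\Theta\to[0,1]$ satisfies*

$$|(\mu_N-\mu)(|u-v|^k)|\le\lambda\,\mu(|u-v|^k)+\frac{4z}{\lambda N}.$$

*Proof:* Let $Q_2$ be the uniform probability on the triangle $0\le\alpha\le\alpha'\le1$, and $Q_1$ the uniform probability on its diagonal $\alpha=\alpha'$. Pointwise on $\Theta$,

$$|u-v|^k=\int\big(\mathbf 1\{v\le\alpha\}\mathbf 1\{u>\alpha'\}+\mathbf 1\{v>\alpha'\}\mathbf 1\{u\le\alpha\}\big)\,dQ_k .$$

The level sets of $u$ are anchored intervals, and those of $v$ are fixed. Hence

$$|(\mu_N-\mu)(|u-v|^k)|-\lambda\mu(|u-v|^k)\le2\bar Y,\qquad \bar Y:=\tfrac12\int\big[Y(\{v\le\alpha\})+Y(\{v>\alpha'\})\big]dQ_k .$$

The variable $\bar Y$ does not depend on $u$. Lemma 3.1 gives $\mathbb Ee^{\lambda NY(B)/2}\le9$ for every $B$, and Jensen's inequality gives the same bound for $\bar Y$. Markov's inequality completes the proof. $\square$

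**Theorem 3.3** *Assume (B1). Let $z>0$, $\eta=\sqrt{z/N}$ and $E=\eta(s^{-1/2}+d/s)$, and suppose $E\le1/14$. With probability at least $1-29e^{-z}$, the set $\mathcal V_N$ is nonempty and*

$$\mathbb H_N\le26E+2\,\omega(r^2+2\Gamma)\min\{1,2\Gamma/r^2\},\qquad\Gamma=C\eta(\epsilon_1+\eta).\tag{6}$$

*If also $\eta\le(\epsilon_1-d)/C$, then on the same event $\mathcal V_N=\mathcal U_N$ and*

$$\mathbb H_N\le C\sqrt{\frac zN}\Big(\frac1{\epsilon_1-d}+\frac1{\sqrt s}+\frac ds\Big).\tag{7}$$

*Proof:* Apply Lemma 3.2 with $(v,k,\lambda)=(u_\pm,1,\eta/\sqrt{s_\pm})$ and with $(u_r,2,\eta/(2\epsilon_1+2\eta))$. Apply Bernstein's inequality to $e$, for which $|e|\le1$ and $\mu(e^2)=d^2$. With the stated probability, all $u\in\mathfrak U$ satisfy

$$|(\mu_N-\mu)(w_\pm(u))|\le\frac{\eta}{\sqrt{s_\pm}}\mu(w_\pm(u))+4\eta\sqrt{s_\pm},\tag{8}$$

$$|G_N(u)-G(u)|\le\frac{\eta}{2(\epsilon_1+\eta)}G(u)+8\eta(\epsilon_1+\eta),\tag{9}$$

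and $|(\mu_N-\mu)(e)|\le2(d\eta+\eta^2)$.

We first control the symmetry condition. Since $s_\pm(\pi)=\epsilon_2+\pi(w_\pm(\bar u)\pm e)$ and $\mu(w_\pm(\bar u))\le s_\pm$,

$$|s_\pm(\mu_N)-s_\pm|\le7\eta\sqrt{s_\pm}+2d\eta\le s_\pm/2 .$$

For $u\in\mathcal S_N$, (8) then gives $\frac{13}{14}\mu(w_\pm(u))\le(\frac32+\frac4{14})s_\pm$. So $\mu(w_\pm(u))\le2s_\pm$ on $\mathcal S\cup\mathcal S_N$. Using (8) again, a member of either set violates the condition of the other by at most

$$D\le13\eta(\sqrt{s_\pm}+d).$$

Let $\pi$ be the measure defining the other set. By Lemma 2.1, the correction satisfies $\|u'-u\|_\infty\le26E$.

We next bound the effect of the correction on $G_\pi$. If $d\ge\sqrt{s_\pm}$, then

$$|G_\pi(u')-G_\pi(u)|\le2\pi(|u'-u|)=2D\le52\eta\epsilon_1.$$

If $d<\sqrt{s_\pm}$, then $\|u'-u\|_\pi\le C\eta$. In both cases,

$$|G_\pi(u')-G_\pi(u)|\le C\eta\big(\epsilon_1+\eta+G_\pi(u)^{1/2}\big).\tag{10}$$

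For $u\in\mathcal U$, (9) and (10) give $G_N(u')\le G(u)+C\eta(\epsilon_1+\eta)$. This is condition (a) of Lemma 2.2. In particular, $G_N\le C(\epsilon_1+\eta)^2$ on $\mathcal V_N$. By (9), also $G\le C(\epsilon_1+\eta)^2$ on $\mathcal V_N$, and then (9) and (10) give condition (b). This proves (6).

Finally, $r^2\ge\epsilon_1(\epsilon_1-d)$. If $\eta\le\epsilon_1-d$, it follows that $\Gamma/r^2\le C\eta/(\epsilon_1-d)$, which gives the remaining claims. $\square$

The next corollary contains Theorems 4.3 and 4.6 of Hu (2013).

**Corollary 3.4** *Assume (B1). If $\epsilon_1>d$, then almost surely $\mathcal V_N=\mathcal U_N$ for large $N$ and $\mathbb H_N=O(\sqrt{\log N/N})$. If $\epsilon_1=d$ and $\mu$ has support $\Theta$, then $\mathbb H_N\to0$ almost surely. In both cases $y_N\to y^*$ almost surely. If in addition $\mathcal X$ is compact and $\xi(\cdot)$ is continuous with probability one, then almost surely the largest distance from a maximizer of $f_N$ to the set of maximizers of $f$ tends to zero.*

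*Proof:* Take $z=2\log N$ and use the Borel–Cantelli lemma. Under full support, compactness of $\mathfrak U$ gives $\omega(x)\to0$ as $x\downarrow0$, so (6) covers $r=0$. Under the last assumptions, $f$ is continuous because $\mathfrak U$ is equicontinuous. By (3), every limit point of maximizers of $f_N$ then maximizes $f$. $\square$

For lower bounds, an *estimator* is any function of the samples and of all problem data except $\mu$. We use the two-point bound of Tsybakov (2009, Theorem 2.2) in the following form.

**Two-point bound.** Suppose $\int(d\mu_1/d\mu_0-1)^2d\mu_0\le z/N$, and the values of $y^*$ under $\mu_0$ and $\mu_1$ differ by $g$. Then under one of the two measures, any given estimator errs by at least $g/2$ with probability at least $e^{-z}/4$.

**Theorem 3.5** *There is $c>0$, depending only on $\beta$, with the following property. Let $\gamma,s'\in(0,c]$, $z>0$ and $N\ge1$. There are two instances, differing only in a two-atom measure $\mu$, with $u_r\in\mathfrak U$, $\epsilon_1\ge\gamma$ and $s\ge s'$, such that every estimator of $y^*$ errs on one of them by at least*

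$$c\min\Big\{1,\sqrt{\frac zN}\Big(\frac1\gamma+\frac1{\sqrt{s'}}\Big)\Big\}$$

*with probability at least $e^{-z}/4$.*

*Proof:* Take $u_r(t)=t^\beta$, a single decision with sure outcome $1/2$, and $b_0=2^{-\beta}-1/2$. Let $\mu$ put mass $p$ at $1/2$ and the rest at $1$. Then $d=0$ and $s\ge\epsilon_2$. Mixtures of $u_r$ and $u_-$ show that

$$y^*=2^{-\beta}-\min\{b_0,\ \epsilon_1/\sqrt p,\ \epsilon_2/p\}.$$

Choose $(\epsilon_1,\epsilon_2,p)$ to be $(\gamma,1,\gamma^2/b_0^2)$ or $(1,s',s'/b_0)$. For small $c$ we have $p\le1/4$. Compare $p$ with $(1+\lambda)p$, where $\lambda=\frac12\min\{1,\sqrt{z/(Np)}\}$. The divergence is $\lambda^2p/(1-p)\le z/N$. For either choice, the two values of $y^*$ differ by at least $b_0\lambda/4$. Use the choice with the larger $\lambda$. $\square$

**Remark 3.6**

1. If $u_-\le u_r\le u_+$, then $d^2\le2s$, so the last term of (7) can be dropped. Indeed, let $u$ be a mixture of $u_-$ and $u_+$ with $\mu(u)=\mu(u_r)$. Then $u\in\mathcal S$ and $G(u)\le\mu(w_\pm(u))+\mu(w_\pm(u_r))\le2s_\pm$. We do not claim that this term is necessary for other references.

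2. The two-point bounds of this paper also apply to the loss $y^*-f(\hat x)$ of any decision rule. Add a second decision that pays $1$ with probability $p_0$ and $0$ otherwise. Its value is $p_0$ under every utility. Take $p_0$ midway between the two values of the first decision.

3. At $\epsilon_1=d$ the region $\mathcal U_N$ cannot be used. Let $u_r(t)=t^2$, $\epsilon_2=1$, and let $\mu$ have a density. Then $d_\pi^2=\pi((t-t^2)^2)$, and the central limit theorem gives $\Pr\{\mathcal U_N=\emptyset\}\to1/2$.

## 4 Model with a beta-type measure $\mu$

Bound (7) degenerates as $\epsilon_1\downarrow d$. Concavity allows us to find the rate in that limit. Let $\nu$ be the beta distribution with parameters $a,b\ge1$. In addition to (B1), we assume

**(B2).** $\Lambda^{-1}\le d\mu/d\nu\le\Lambda$, $s\ge s_0>0$, and $\epsilon_1\le1$.

The last condition costs nothing, since $G,G_N\le1$. Define

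$$\kappa=\min\{\beta/a,\ 1/b\}\in(0,1),\qquad\Delta=\min\{d^2,\ d/\sqrt N\}.$$

An interval of mass $M$ at one end of $\Theta$ can hide a change of utility of order $M^\kappa$, and $\Delta$ measures the sampling uncertainty in $d^2$. Constants may now depend on $\beta,A,a,b,\Lambda,s_0$ and on a failure probability $\delta$. The symbol $\asymp$ means equality up to such constants.

For an interval $B$, let $|h|_B$ be the supremum of $|h|$ on $B$ plus the total variation of $h$ on $B$. Fix $q$ with $1<q<3/(1+2\kappa)$.

**Lemma 4.1** *Assume (B2). For each $M\in(0,1]$ there is a partition of $\Theta$ into intervals $B_j^0,B_j^1$, $j=1,\dots,n$, with $\mu(B_j^i)\asymp Mj^{q-1}$, such that every $h=u-v$ with $u,v\in\mathfrak U$ satisfies*

$$\sum_B\mu(B)|h|_B^2\le C\big(\|h\|_\mu^2+M^{2\kappa+1}\big).$$

*Consequently $\omega(x)\le Cx^{\kappa/(2\kappa+1)}$.*

*Proof:* Let $n=\lceil M^{-1/q}\rceil$, $t_j^0=\frac12(j/n)^{q/a}$ and $t_j^1=\frac12(j/n)^{q/b}$. Let $B_j^0$ have endpoints $t^0_{j-1},t^0_j$, and let $B_j^1$ have endpoints $1-t_j^1,1-t_{j-1}^1$. Integrating the density gives the stated masses.

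Since $t\le u(t)\le\min\{1,At^\beta\}$, we have $|h|_B\le CM^\kappa$ on $B_1^0$ and $B_1^1$. These two intervals contribute at most $CM^{2\kappa+1}$.

Let $B=B_j^i$ with $j\ge2$. Its length is $\ell_B\le Ct_j^i/j$, and the density of $\mu$ varies on it by a bounded factor. Let $O_B$ be the sum of the oscillations of $u'$ and $v'$ in the interior of $B$, and let $\tilde h$ be the chord of $h$ on $B$. Then $|h'-\tilde h'|\le O_B$ almost everywhere, so $|h-\tilde h|_B\le2\ell_BO_B$. As $\tilde h$ is affine, $\mu(B)|\tilde h|_B^2\le C\int_B\tilde h^2d\mu$. Therefore

$$\mu(B)|h|_B^2\le C\int_Bh^2d\mu+C\mu(B)(\ell_BO_B)^2 .$$

Group the intervals by $2^k<j\le2^{k+1}$, for $k\ge0$ with $2^k<n$. Derivatives of admissible utilities are nonnegative and nonincreasing, and $u'(t)\le u(t)/t$. So within a group, $\sum O_B$ is at most $2A(t^0_{2^k})^{\beta-1}$ for $i=0$, and at most $4$ for $i=1$. In both cases, the sum over the group satisfies

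$$\sum\ell_BO_B\le C2^{-k}(2^k/n)^{q\kappa}\le C2^{-k}(2^{kq}M)^\kappa .$$

The group thus contributes at most $CM^{2\kappa+1}2^{k(q(1+2\kappa)-3)}$ to $\sum\mu(B)(\ell_BO_B)^2$. This is summable in $k$.

Since every $\mu(B)\ge cM$, we obtain $\|h\|_\infty^2\le C(\|h\|_\mu^2+M^{2\kappa+1})/M$. For $0<x\le1$, choose $M=x^{1/(2\kappa+1)}$. The other cases follow because $\omega$ is nondecreasing and at most $1$. $\square$

**Lemma 4.2** *Assume (B1) and (B2), and fix $\delta\in(0,1)$. There are constants $K\ge1$ and $C$ with the following property. Let $M\in(0,1]$ satisfy $\lambda:=K/\sqrt{NM}\le1$, and put*

$$\varrho=M^{\kappa+1/2},\qquad\vartheta=\lambda+\Delta/\varrho^2,\qquad\langle u\rangle=\|u-\bar u\|_\mu+\varrho .$$

*Then $d/\sqrt N\le\lambda d\le K\vartheta\varrho$. Moreover, with probability at least $1-\delta$, all $u\in\mathfrak U$ satisfy*

$$|(\mu_N-\mu)(u-u_r)|\le C\big(d/\sqrt N+\lambda\langle u\rangle\big),\tag{11}$$

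$$|G_N(u)-G(u)|\le C\vartheta\langle u\rangle^2.\tag{12}$$

*Proof:* Clearly $N^{-1/2}\le\lambda$. If $d\le\varrho$, then $\lambda d\le\vartheta\varrho$. If $d>\varrho$, then $\lambda d\varrho$ is at most $d^2$, and also at most $Kd/\sqrt N$. Hence $\lambda d\varrho\le K\Delta\le K\vartheta\varrho^2$. This proves the first claim.

Use the partition of Lemma 4.1. Let $W_B(\psi)$ be the supremum of $|(\mu_N-\mu)(\psi\mathbf 1_{B\cap I})|$ over intervals $I$ containing $1$. Write an absolutely continuous $\phi$ on $B$ as its initial value plus the integral of its derivative. This gives

$$|(\mu_N-\mu)(\psi\phi\mathbf 1_B)|\le W_B(\psi)\,|\phi|_B .$$

Lemma 3.1, applied with $\lambda/2$, shows for $B=B_j^i$ that

$$\Pr\{W_B(1)>\lambda\mu(B)\}\le8e^{-\lambda^2N\mu(B)/4}\le8e^{-cK^2j^{q-1}}.$$

Since $q>1$, a large $K$ makes the sum of these probabilities at most $\delta/2$.

Symmetrization, followed by Doob's $L^2$ inequality along the ordered sample, gives $\mathbb EW_B(e)^2\le16\mu(e^2\mathbf 1_B)/N$. Also,

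$$\mathbb E|(\mu_N-\mu)(e)|\le d/\sqrt N,\qquad \mathbb E|(\mu_N-\mu)(e^2)|\le\min\{2d^2,d/\sqrt N\}\le2\Delta.$$

By Markov's inequality, with probability at least $1-\delta$ we therefore have $W_B(1)\le\lambda\mu(B)$ for all $B$, and

$$\sum_BW_B(e)^2\le Cd^2/N,\qquad|(\mu_N-\mu)(e)|\le Cd/\sqrt N,\qquad|(\mu_N-\mu)(e^2)|\le C\Delta .$$

Let $h=u-\bar u$. Lemma 4.1, the inequality $|h^2|_B\le2|h|_B^2$ and the Cauchy–Schwarz inequality give

$$|(\mu_N-\mu)(h)|\le\lambda\sum_B\mu(B)|h|_B\le C\lambda\langle u\rangle,\qquad |(\mu_N-\mu)(h^2)|\le C\lambda\langle u\rangle^2,$$

$$|(\mu_N-\mu)(eh)|\le\frac{Cd}{\sqrt N}\Big(\sum_B|h|_B^2\Big)^{1/2}\le C\lambda d\,\langle u\rangle\le C\vartheta\langle u\rangle^2 .$$

Since $u-u_r=e+h$ and $\Delta\le\vartheta\langle u\rangle^2$, both (11) and (12) follow. $\square$

We can now state the rate. Define

$$m=\max\Big\{\frac1N,\ (r^2+\Delta)^{\frac1{2\kappa+1}}\Big\},\qquad\vartheta_0=\frac1{\sqrt{Nm}}+\frac{\Delta}{m^{2\kappa+1}},\qquad R_N=m^\kappa\vartheta_0 .\tag{13}$$

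Note that $m\le1$ and $\vartheta_0\le2$.

**Theorem 4.3** *Assume (B1) and (B2). For each $\delta\in(0,1)$ there are $C$ and $N_0$, depending only on $\delta,\beta,A,a,b,\Lambda,s_0$, such that for $N\ge N_0$,*

$$\Pr\{\mathcal V_N\ne\emptyset\ \text{ and }\ \mathbb H_N\le CR_N\}\ge1-\delta .$$

*By (3), the same rate holds for the optimal value and for the loss of the sampled decision.*

*Proof:* Let $L$ be a large constant, $N\ge L^2$ and $M=\min\{1,Lm\}$. Then $NM\ge L$ and $\Delta/\varrho^2\le1/L$, so $\vartheta\le(K+1)/\sqrt L$. Until $L$ is fixed, no constant depends on it. We work on the event of Lemma 4.2.

By (11) for $u_\pm$, we have $|s_\pm(\mu_N)-s_\pm|\le C\lambda\le s_0/2$ for large $L$. Let $u$ belong to one of $\mathcal S$ and $\mathcal S_N$, and let $u'$ be its correction into the other. Lemma 2.1 and (11) give

$$\|u'-u\|_\infty\le C\big(d/\sqrt N+\lambda\langle u\rangle\big)\le C\vartheta\langle u\rangle .$$

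In particular, $\langle u'\rangle\le2\langle u\rangle$ for large $L$. Now use $G(u)^{1/2}\le d+\langle u\rangle$, $d^2/\sqrt N\le\Delta$ and the first claim of Lemma 4.2. They yield

$$|G(u')-G(u)|\le C(d+\langle u\rangle)\big(d/\sqrt N+\lambda\langle u\rangle\big)\le C\vartheta\langle u\rangle^2 .$$

Together with (12), this shows that

$$|G_N(u')-G(u)|+|G(u')-G_N(u)|\le C\vartheta\langle u\rangle^2.\tag{14}$$

If $u\in\mathcal U$, then $\langle u\rangle\le r+\varrho\le2\varrho$. So condition (a) of Lemma 2.2 holds with $\sigma=C\vartheta\varrho$ and $\Gamma=C\vartheta\varrho^2$. It follows that $G_N(v)\le\epsilon_1^2+C\vartheta\varrho^2$ for $v\in\mathcal V_N$. By (5) and (14),

$$\|v'-\bar u\|_\mu^2\le r^2+C\vartheta\langle v\rangle^2,\qquad\text{and hence}\qquad\langle v\rangle\le2\varrho+C\sqrt\vartheta\,\langle v\rangle .$$

Fix $L$ so large that this forces $\langle v\rangle\le4\varrho$. Then condition (b) holds too, with $\sigma$ and $\Gamma$ of the same form.

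We now have $M\asymp m$ and $\vartheta\le C\vartheta_0$. Lemmas 2.2 and 4.1 give

$$\mathbb H_N\le Cm^{\kappa+1/2}\vartheta_0+Cm^\kappa\min\{1,\vartheta_0m^{2\kappa+1}/r^2\}.$$

If $r^2\ge m^{2\kappa+1}/2$, this is at most $CR_N$. Otherwise $m=1/N$ or $\Delta\ge m^{2\kappa+1}/2$. Then $\vartheta_0\ge1/2$, and the bound is again at most $CR_N$. $\square$

The next theorem shows that (13) is sharp for every small pair $(d,r)$, even for the optimal value alone.

**Theorem 4.4** *Let $\Lambda\ge2$ and $s_0\le1/2$. There are constants $c,c_0,N_0>0$ such that the following holds for all $d,r\in[0,c_0]$ and $N\ge N_0$. There is an instance satisfying (B1) and (B2), with $\mu=\nu$ and these values of $d$ and $r$, whose reference is continuous with $u_r(0)=0$, $u_r(1)=1$ and $u_r(t)\le At^\beta$, and for which:*

*(i) If $r^2+\Delta\ge N^{-(2\kappa+1)}$, there is a second measure $\mu_1$ satisfying (B1) and (B2), with a value of $R_N$ of the same order, such that every estimator of $y^*$ errs by at least $cR_N$ with probability at least $1/5$ under $\nu$ or $\mu_1$.*

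*(ii) If $r^2+\Delta<N^{-(2\kappa+1)}$, then $y^*-y_N\ge cR_N$ with probability at least $c$.*

*Proof:* Put $M=Lm$. We first fix a large constant $L$, and then take $c_0$ and $1/N_0$ small. This makes $M$ as small as needed.

*The instance.* If $\kappa=\beta/a$, set $w=M^{1/a}$, $t_0=w$ and $p=w^\beta/2$. Otherwise set $w=M^{1/b}$, $t_0=1-w$ and $p=(1-\beta)w/2$. For small $M$ we have $t_0+p\le t_0^\beta$. So the piecewise linear function $\bar u$ with vertices $(0,0)$, $(t_0,t_0+p)$ and $(1,1)$ belongs to $\mathfrak U$.

Obtain $u_1\in\mathfrak U$ by replacing $\bar u$ with its chord on $I_\varphi=[t_0-w,t_0+w]$, and let $\varphi=\bar u-u_1$. Then

$$\|\varphi\|_\infty=\varphi(t_0)=\frac{p}{2(1-w)}\asymp M^\kappa,\qquad\nu(I_\varphi)\asymp M,$$

with constants independent of $L$. By Lemma 4.1, we can fix $L$ so that $\omega(m^{2\kappa+1})\le\varphi(t_0)/2$.

Let $\psi(t)=t^3(1-t)^3$, and let $\nu'$ be the density of $\nu$. On $I_e=[\frac25,\frac25+\ell]\subseteq[\frac25,\frac12]$ define

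$$e(t)=-k\,\psi''\big((t-\tfrac25)/\ell\big)/\nu'(t),$$

and let $e=0$ elsewhere. Choose the constant $k>0$ so small that $\|e\|_\infty\le\frac12\min_{[2/5,1/2]}\min\{t,t^\beta-t\}$. Then choose $\ell\asymp d^2$ so that $\nu(e^2)=d^2$. If $d=0$, take $e=0$. Two integrations by parts show that $\nu(eu)\ge0$ for concave $u$, with equality if $u$ is affine on $I_e$.

Set $u_r=\bar u-e$, $\epsilon_2=1$ and $\epsilon_1^2=d^2+r^2$. Let there be one decision, with sure outcome $t_0$. For small $M$, the reference has the stated properties and $s\ge1/2$. Since $\bar u$ is affine on $I_e$, it minimizes $G$ on $\mathcal S=\mathfrak U$, with value $d^2$.

Let $u_0\in\mathcal U$ attain $y^*=u_0(t_0)$, and put $h=u_0-\bar u$. By (5), $\|h\|_\mu^2\le r^2\le m^{2\kappa+1}$. Hence

$$u_0(t_0)-u_1(t_0)\ge\varphi(t_0)/2\ge cm^\kappa.\tag{15}$$

*Proof of (ii).* Here $m=1/N$, $R_N\asymp m^\kappa$ and $d^2<1/N$. So $\nu(I_\varphi\cup I_e)\le C/N$, and with probability at least $c$ no sample falls in this set. In that event $u_1=u_r$ at every sample, so $y_N\le u_1(t_0)$. Now apply (15).

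*Proof of (i).* Let $I$ be $I_e$ or $I_\varphi$, to be chosen below. Put $I_0=[\frac12,\frac35]$ and $\lambda=\frac14\min\{1,(N\nu(I))^{-1/2}\}$, and define

$$\frac{d\mu_1}{d\nu}=1-\lambda\mathbf 1_I+\lambda\frac{\nu(I)}{\nu(I_0)}\mathbf 1_{I_0}.$$

As $\nu(I)\le\nu(I_0)$, this ratio lies in $[\frac34,\frac54]$, and the divergence is at most $2\lambda^2\nu(I)\le1/(8N)$. The ratio is constant on $I_e$, so $\bar u$ also minimizes $G_{\mu_1}$. The minimum is $d^2$ if $I=I_\varphi$. It is $(1-\lambda)d^2$, with $\lambda d^2\asymp\Delta$, if $I=I_e$. Thus (B1) and (B2) hold for $\mu_1$, and $\Delta$, $m$ and $R_N$ keep their order.

We claim that, for a suitable $I$,

$$G_{\mu_1}(u_0)\le\epsilon_1^2-c\,\vartheta_0m^{2\kappa+1}.\tag{16}$$

For either choice,

$$G_{\mu_1}(u_0)\le\epsilon_1^2-\lambda\int_I(e+h)^2d\nu+C\lambda\nu(I)r^2 .$$

Suppose first that $\Delta/m^{2\kappa+1}\ge\frac12(Nm)^{-1/2}$, and take $I=I_e$. The integral is at least $d^2$ because $\nu(eh)\ge0$. The last term is at most $\lambda d^2/2$ because $r$ is small. Since $\lambda d^2\asymp\Delta\ge\vartheta_0m^{2\kappa+1}/3$, (16) follows.

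In the other case, $r^2\ge m^{2\kappa+1}/2$, and we take $I=I_\varphi$. For a small constant $\tau$, the function $\bar u-\tau\varphi$ belongs to $\mathcal U$. Hence $-h(t_0)\ge cm^\kappa$. Within distance $w/2$ of $t_0$, admissible utilities have slope at most $CM^\kappa/w$, and $\nu'\asymp M/w$. So the integral is at least $cm^{2\kappa+1}$. The last term is at most $C\lambda m^{2\kappa+2}$, which is negligible for small $m$. Since $\lambda\asymp(Nm)^{-1/2}\asymp\vartheta_0$, (16) follows again.

Finally, $G_{\mu_1}(u_1)=\mu_1(e^2)+\mu_1(\varphi^2)\le\epsilon_1^2+Cm^{2\kappa+1}$. By (16) and convexity, $(1-\tau)u_0+\tau u_1$ is feasible under $\mu_1$ for $\tau=c'\vartheta_0$, where $c'$ is a small constant. By (15), the value $y^*$ under $\mu_1$ is smaller than under $\nu$ by at least $cm^\kappa\vartheta_0$. The two-point bound with $z=1/8$ completes the proof. $\square$

**Remark 4.5**

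1. Under (B1) and (B2), formula (13) gives the following regimes. In the last two rows, $d>0$ is fixed.

| Reference | Tolerance | Order of $R_N$ |
|---|---|---|
| $u_r\in\mathfrak U$ | $\epsilon_1\ge N^{-\kappa-1/2}$ | $\epsilon_1^{(2\kappa-1)/(2\kappa+1)}N^{-1/2}$ |
| $u_r\in\mathfrak U$ | $\epsilon_1\le N^{-\kappa-1/2}$ | $N^{-\kappa}$ |
| $d>0$ | $r\ge N^{-1/4}$ | $r^{-(2\kappa+2)/(2\kappa+1)}N^{-1/2}$ |
| $d>0$ | $r\le N^{-1/4}$, including $\epsilon_1=d$ | $N^{-\kappa/(4\kappa+2)}$ |

   For admissible references, the rate $N^{-\min\{\kappa,1/2\}}$ therefore holds uniformly in the tolerances allowed by (B2).

2. Part (ii) of Theorem 4.4 cannot extend to all estimators. If $u_r\in\mathfrak U$ and $\epsilon_1=0$, then $\mathcal U=\{u_r\}$ for every beta-type measure, and no samples are needed.

3. The outcome $t_0$ in Theorem 4.4 lies near an endpoint. Suppose instead that all outcomes lie in a fixed compact interval $J\subset(0,1)$. Lemma 2.2 and (6) remain valid, with the same proofs, when $\omega$ and $\mathbb H_N$ use the supremum over $J$. Admissible utilities are uniformly Lipschitz near $J$, where the density is bounded below, so this version of $\omega$ is at most $Cx^{1/3}$. Then (6) gives $|y_N-y^*|=O_P(N^{-1/6})$, uniformly under (B1) and (B2).

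## 5 Case Study: Margins in the Portfolio Problem

After rescaling, the portfolio experiment of Hu (2013) has

$$\mu=\mathrm{Beta}(6,6),\qquad u_r(t)=\frac{1-e^{-3t}}{1-e^{-3}},\qquad\epsilon_1=0.02,\qquad\epsilon_2=10^{-8}.$$

For $\rho\ge1/2$ we have $u_+(t)\ge\min\{1,\sqrt{8t}\}\ge u_r(t)$, so $u_r\in\mathfrak U$ and $d=0$. Integration gives $\mu(u_-)=0.5$, $\mu(u_r)<0.797$, $\mu(u_r)>0.796$ and $\mu(u_+)>0.998$. Hence $s>0.2$ for every $\epsilon_2\ge0$.

The bracket in (7) is therefore below $53$, and it stays so at $\epsilon_2=0$. The reciprocal of the Slater margin, by comparison, is at least $10^8$. We have not optimized the absolute constant in (7), so this compares the dependence on the data and does not certify a particular sample size.
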